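\documentclass{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$}
\newcommand{\Ball}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf The Control Authority Needed to Exploit a Disturbance Rate Bound: A Curvature Threshold for Integrating Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Estimating and canceling a slowly varying disturbance makes a reference governor less conservative, provided the actuators have authority to spare. This paper determines how much is needed. We consider discrete-time linear plants that are stable apart from one integrator chain per input, have uniform relative degree $\tau$, start from rest and are measured without noise. A matched disturbance lies in a convex set $W$ and changes by at most a small $\eps$ per step, and the control set exceeds $-W$ by a margin $\eta$. Suppose that there are at least two inputs, that all chains have length $m$, and that $W$ has a smooth, positively curved boundary with largest curvature $\kappa$. Then there is a sharp threshold at $\eta_*=\frac12\tau(\tau+1)\kappa\eps^2$. If $\eta$ is below $\eta_*$ by any fixed factor, the best state bound over all causal controllers is of order $\eta^{1-m}$, as it would be with no rate bound. If $\eta$ is above $\eta_*$ by any fixed factor, the best bound is of order $\eps(1+\eps/\eta)^{m-1}$, and an explicit controller attains this order. For polytopic $W$ the second law holds for every margin. Linear controllers need a margin of order $\eps$ to make the state small. A reference governor built on the new controller is given, along with exact results for the single integrator.
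\end{abstract}

\section{Introduction}

A robust Reference Governor (RG) \cite{garone2017} keeps the predicted trajectory far enough from the constraints to absorb any admissible disturbance. Castroviejo-Fernandez, Li, Cotorruelo, Garone and Kolmanovsky \cite{source} showed how to shrink this distance when a matched disturbance $w_n\in W$ is large but slow. They cancel an estimate of the disturbance through the control input $u_n\in U$, after which the tightening depends on the rate bound $\eps$ and no longer on the size of $W$.

Cancellation uses control authority. The set left to the governor in \cite{source} is $U\ominus(-W)$, and the approach is explicitly intended for control constraints that are not too tight. Indeed, if this set is a ball of radius $\eta<\eps$, all the safe sets of \cite{source} are empty. This raises a question about the plant itself: \emph{how large must $U\ominus(-W)$ be before any controller can profit from the rate bound?}

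Several lines of work bear on this question. Output feedback tube methods \cite{mayne2006,lorenzetti2019} bound the response of a linear loop, and we show below that linear loops cannot settle it. The authors of \cite{wang2012} keep a saturated scalar integrator chain bounded under a matched disturbance that stays below the saturation level by a known margin. In \cite{limits2025}, bounds are derived on how far an amplitude-bounded disturbance set can be scaled before robust control invariant sets cease to exist. Neither result involves a rate bound. Accuracy limits proportional to a rate bound are proved in \cite{zapf2026} for a sampled scalar double integrator, where curvature plays no role.

The closest mechanism appears in pursuit games. Rote \cite{rote2003} showed that a target can slowly escape from an equally fast pursuer with a noisy position sensor, because lateral corrections cost forward speed to second order. Klein and Suri \cite{klein2013} studied the speed advantage that offsets a relative sensing error; it is quadratic in that error. A contrast between polyhedral and general convex dynamics under cumulative perturbations is reported in \cite{sharifnassab2018}. The same second-order loss drives our lower bound. Here, however, the measurements are exact, the disturbance is arbitrarily slow, and the plant may contain integrator chains of any length.

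In this paper, we answer the question for plants that are stable apart from one integrator chain per input, have uniform relative degree $\tau$, and start from rest. Let $m$ be the length of the longest chain, and let $M(\eps,\eta)$ be the smallest bound on the state that a causal output feedback can guarantee. Suppose that there are at least two inputs and that $W$ is smooth and positively curved, with largest principal curvature $\kappa$. Set $\eta_*=\frac12\tau(\tau+1)\kappa\eps^2$. For each fixed $\sigma\in(0,1)$ and all small $\eps$, we prove
\begin{equation}\label{eq:law}
M(\eps,\eta)\asymp
\begin{cases}
\eta^{1-m}, & 0\le\eta\le(1-\sigma)\eta_*,\\[2pt]
\eps\,(1+\eps/\eta)^{m-1}, & \eta\ge(1+\sigma)\eta_*,
\end{cases}
\end{equation}
provided that the chains have equal length, or there are two inputs, or $W$ is a ball. In the remaining cases the first line is proved with a possibly smaller positive constant in place of $\kappa$.

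The first line of (\ref{eq:law}) is also the order achievable with no rate bound. Thus the rate bound gains at most a constant factor below the threshold, and a factor of order $\eps^{-m}$ just above it. For polytopic $W$ there is no threshold. The difference is plainest for a single integrator with $U=-W$ in dimension two or more. If $W$ is a polytope, the state can be held within $O(\eps)$ of the origin. If $W$ is strictly convex, a convex state constraint set must contain a whole translate of $W$, however slow the disturbance is. We are not aware of an earlier result that identifies this threshold.

Section~\ref{sec:system} states the problem and treats linear controllers. Section~\ref{sec:upper} constructs nonlinear controllers, and Section~\ref{sec:lower} proves lower bounds for all controllers. These are combined in Section~\ref{sec:main}. The reference governor, the examples and the conclusion follow.

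\textbf{Notations:}
$\|\cdot\|$ is the Euclidean or induced norm, and $\Ball$ is the closed unit ball of the appropriate dimension. The Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$. For a compact convex set $S$, $h_S(\nu)=\max_{s\in S}\nu^\top s$ is its support function and $\Pi_S$ is the Euclidean projection onto it. We abbreviate $h=h_W$ and $a_+=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le cb$, where $c$ may depend on the plant, on $W$, on $\sigma$ and on fixed gains, but not on $\eps$, $\eta$, time or the disturbance. If $a\lesssim b\lesssim a$ we write $a\asymp b$. At $\eta=0$, expressions such as $\eta^{1-m}$ and $(1+\eps/\eta)^{m-1}$ equal $1$ if $m=1$ and $\infty$ if $m\geq2$.

\section{System with a Slow Disturbance and a Tight Control Constraint}\label{sec:system}

As in \cite{source}, the plant is
\begin{equation}\label{eq:plant}
x_{n+1}=Ax_n+B(u_n+w_n),\qquad y_n=Cx_n,
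\end{equation}
with $x_n\in\mathbb R^{n_x}$ and $u_n,w_n\in\mathbb R^{n_u}$. The set $W$ is compact and convex and contains $R_0\Ball$ for some $R_0>0$. Let $R=\max_{w\in W}\|w\|$. A disturbance is \emph{admissible} if
\[
w_n=0\ \ (n\le0),\qquad w_n\in W,\qquad \|w_{n+1}-w_n\|\le\eps,
\]
where $\eps>0$. The control constraint is
\[
u_n\in U=(-W)\oplus\eta\Ball,\qquad \eta\ge0,
\]
so that $U\ominus(-W)=\eta\Ball$. The following assumptions hold throughout, unless stated otherwise.

\begin{assumption}\label{as:int}
The pair $(A,B)$ is stabilizable, each eigenvalue of $A$ equals $1$ or lies in the open unit disc, and $\dim\ker(A-I)=n_u$. The size of the largest Jordan block at $1$ is denoted by $m$.
\end{assumption}

\begin{assumption}\label{as:deg}
For some $\tau\ge1$, $CA^jB=0$ for $0\le j<\tau-1$, and $CA^{\tau-1}B$ has full column rank.
\end{assumption}

Let the rows of $\Lambda$ form a basis of the left kernel of $A-I$. The square matrix $\Lambda B$ is invertible by stabilizability, so the basis can be chosen with
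\begin{equation}\label{eq:Lambda}
\Lambda A=\Lambda,\qquad\Lambda B=I,\qquad\text{whence}\qquad \Lambda x_{n+1}-\Lambda x_n=u_n+w_n .
\end{equation}
In particular $B$ has full column rank, and state measurement is the case $C=I$, $\tau=1$.

A \emph{controller} is any sequence of maps $(y_0,\dots,y_n)\mapsto u_n$ that satisfies $u_n\in U$ for all admissible disturbances. We have
\[
y_n=CA^nx_0+\sum_{k=0}^{n-\tau}CA^{n-1-k}B(u_k+w_k).
\]
For fixed $x_0$, induction shows that $u_n$ is a function of $w_0,\dots,w_{n-\tau}$. Conversely, a controller that knows $x_0$ can solve this equation for $w_{n-\tau}$ at time $n$. The quantity of interest is
\[
M(\eps,\eta)=\inf_{\text{controllers}}\ \sup_{\text{admissible }w}\ \sup_{n\ge0}\|x_n\|,\qquad x_0=0 .
\]
It is nondecreasing in $\eps$ and nonincreasing in $\eta$. Its value with no rate bound is denoted by $M(\infty,\eta)$.

\begin{remark}\label{rem:empty}
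The safe sets $O_{\infty,n}$ of \cite{source} require predicted outputs to lie in $\big(X\times(U\ominus(-W))\big)\ominus\Omega_k$ for $k\ge n$. Here $X$ is the state constraint set and $\Omega_k$ bounds the state and disturbance estimation errors. For $k\ge1$, the set $\Omega_k$ contains a translate of $\{0\}\times\eps\Ball$. Hence every $O_{\infty,n}$ is empty if $\eta<\eps$, for all gains.
\end{remark}

Tighter error bounds would not remove this restriction, as the next result shows.

\begin{proposition}\label{prop:linear}
Fix $\sigma\in(0,1)$. If $\eps$ is small enough and $\eta\le(1-\sigma)\tau\eps$, then every linear, possibly time-varying, controller has $\sup_w\sup_n\|x_n\|\gtrsim1$ from $x_0=0$.
\end{proposition}
\begin{proof}
Choose $w^*\in W$ with $\|w^*\|=R$, and let $\nu=w^*/R$. Let $(x^r,u^r)$ be the response of the linear loop to the ramp $w_k=kw^*$. For $n\ge n_1=\lceil R/\eps\rceil$, the disturbance $w^{(n)}_k=\min\{k/n,1\}w^*$ is admissible and produces $u_{n+\tau}=u^r_{n+\tau}/n$. Thus $\nu^\top u^r_{n+\tau}\ge-n(R+\eta)$, and (\ref{eq:Lambda}) gives
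\[
\nu^\top\Lambda(x^r_{n+\tau+1}-x^r_{n+\tau})\ge\tau R-n\eta\ge\sigma^2\tau R
\]
for $n_1\le n\le n_2=\lfloor(1+\sigma)R/\eps\rfloor$. The disturbance $w^{(n_2+\tau)}$ produces $x_k=x_k^r/(n_2+\tau)$ for $k\le n_2+\tau+1$. Summing over $n$, we obtain for this disturbance
\[
2\|\Lambda\|\sup_k\|x_k\|\ge\frac{n_2-n_1+1}{n_2+\tau}\,\sigma^2\tau R .
\]
The fraction tends to $\sigma/(1+\sigma)$ as $\eps\to0$.
\end{proof}

\section{Disturbance Cancellation under Saturation}\label{sec:upper}

We split the margin as $\eta=\eta_1+\eta_2$ and use controls of the form
\begin{equation}\label{eq:control}
u_n=-p_n+z_n,\qquad p_n\in W\oplus\eta_1\Ball,\qquad\|z_n\|\le\eta_2 .
\end{equation}
The term $p_n$ cancels the disturbance, with accumulated error
\begin{equation}\label{eq:psi}
\psi_n=\sum_{k=0}^{n-1}(w_k-p_k).
\end{equation}
The slow correction $z_n$ keeps this error from building up along the integrator chains.

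\subsection{Slow correction}

\begin{proposition}\label{prop:slow}
Let $\bar\psi>0$ and $\eta_2>0$, with $\eta_2=0$ allowed if $m=1$. There is a finite impulse response filter that computes $z_n$ from $\psi_k$, $k\le n+1-\tau$, and has the following property. For any sequence with $\psi_n=0$ for $n\le0$ and $\|\psi_n\|\le\bar\psi$, we have $\|z_n\|\le\eta_2$, and the solution of
\begin{equation}\label{eq:chi}
\chi_{n+1}=A\chi_n+B(\psi_{n+1}-\psi_n+z_n),\qquad\chi_0=0,
\end{equation}
satisfies $\|\chi_n\|\lesssim\bar\psi\,(1+\bar\psi/\eta_2)^{m-1}$.
\end{proposition}
\begin{proof}
Let $q$ be the unit delay, and let $\|\cdot\|_1$ be the sum of the norms of the coefficients of a power series in $q$. Take $T=\lceil2^m\bar\psi/\eta_2\rceil$, or $T=1$ if $m=1$, and define
\[
J=\frac{q^\tau}{T}\sum_{i=0}^{T-1}q^i,\qquad z_n=(1-q)\big((1-J)^{m-1}-1\big)\psi_{n+1}.
\]
If $m=1$, then $z_n=0$. Otherwise $(1-J)^{m-1}-1=-J\sum_{j=0}^{m-2}(1-J)^j$, which is divisible by $q^\tau$. Since $\|(1-q)J\|_1=2/T$ and $\|1-J\|_1=2$, we get $\|z_n\|\le2^m\bar\psi/T\le\eta_2$.

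The total input in (\ref{eq:chi}) is $(1-q)(1-J)^{m-1}\psi_{n+1}$, so
\[
\chi_n=\Big[(1-q)^m(I-qA)^{-1}B\Big]\Big[\frac{1-J}{1-q}\Big]^{m-1}\psi_n .
\]
By Assumption~\ref{as:int}, the first bracket has no pole in $|q|\le1$, so its $\|\cdot\|_1$ norm is a finite constant. The second bracket is a polynomial whose coefficients are nonnegative and sum to $\tau+(T-1)/2$.
\end{proof}

Under (\ref{eq:control})--(\ref{eq:psi}) we have $x_n=\chi_n$, and $\psi_{n+1-\tau}$ is known at time $n$. It remains to choose $p_n$ so that $\psi_n$ is small. The simplest choice, $p_n=w_{n-\tau}$, allows $\eta_1=0$ and gives $\|\psi_n\|\le\tau R$. Hence, for every $W$,
\begin{equation}\label{eq:norate}
M(\eps,\eta)\le M(\infty,\eta)\lesssim(1+1/\eta)^{m-1}.
\end{equation}

\subsection{Smooth disturbance sets}

We say that $W$ is of class $C^2_+$ if $n_u\geq 2$ and the boundary of $W$ is a $C^2$ hypersurface with positive principal curvatures. The largest of these over the boundary is denoted by $\kappa$. Two classical facts are used \cite[Sections 2.5 and 3.2]{schneider}.
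\begin{itemize}
\item The function $h$ is $C^2$ away from the origin, and $\nabla h(\nu)$ is the boundary point with outer normal $\nu$. For $\|\nu\|=1$, the Hessian $H(\nu)=\nabla^2h(\nu)$ annihilates $\nu$, and its other eigenvalues are the reciprocals of the principal curvatures at that point.
\item By Blaschke's rolling theorem, $W=W_0\oplus\kappa^{-1}\Ball$ for a compact convex set $W_0$.
\end{itemize}
Define
\[
F(p)=\frac\kappa2\dist(p,W_0)^2-\frac1{2\kappa}.
\]
Then $F(p)\ge\dist(p,W_0)-\kappa^{-1}$, and $\nabla F(p)=\kappa(p-\Pi_{W_0}p)$ is $\kappa$-Lipschitz. On $W$ we have $F\le0$ and $\|\nabla F\|\le1$.

Given a requested cancellation $p_n^\circ$, we saturate it and carry the undelivered part to the next step:
\begin{equation}\label{eq:carry}
p_n=\Pi_{W\oplus\eta_1\Ball}(p_n^\circ+\zeta_n),\qquad\zeta_{n+1}=\zeta_n+p_n^\circ-p_n,\qquad\zeta_0=0 .
\end{equation}
This device is familiar from error diffusion \cite{adler2005}. It gives
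\[
\|\zeta_{n+1}\|=\big(\dist(p^\circ_n+\zeta_n,W_0)-\kappa^{-1}-\eta_1\big)_+\le\big(\|\zeta_n\|+F(p_n^\circ)-\eta_1\big)_+ .
\]
Iterating, as for Lindley's queueing recursion \cite{lindley1952}, yields
\begin{equation}\label{eq:lindley}
\|\zeta_n\|\le\max_{0\le j\le n}\ \sum_{k=j}^{n-1}\big(F(p_k^\circ)-\eta_1\big).
\end{equation}
Thus the margin only has to cover the average of $F(p_k^\circ)$. An extrapolated disturbance can leave $W$ by a distance of order $\eps$, but the first-order terms of this average telescope.

\begin{proposition}\label{prop:smooth}
Let $W$ be of class $C^2_+$, let $0\le\lambda\le\tau$, and use (\ref{eq:carry}) with
\[
p^\circ_n=w_{n-\tau}+\lambda(w_{n-\tau}-w_{n-\tau-1}),\qquad\eta_1=\tfrac12\lambda(\lambda+1)\kappa\eps^2 .
\]
Then $\|\psi_n\|\le(\tau-\lambda)R+2\tau^2\eps$ for all $n$ and all admissible disturbances.
\end{proposition}
\begin{proof}
Write $a=w_{k-\tau}$, $a'=w_{k-\tau-1}$ and $F_k=F(w_{k-\tau})$. The Lipschitz bound on $\nabla F$ gives
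\begin{align*}
F(p_k^\circ)&\le F_k+\lambda\nabla F(a)^\top(a-a')+\tfrac12\kappa\lambda^2\eps^2,\\
F_{k-1}&\le F_k-\nabla F(a)^\top(a-a')+\tfrac12\kappa\eps^2 .
\end{align*}
Adding $\lambda$ times the second line to the first, we find $F(p^\circ_k)-\eta_1\le F_k+\lambda(F_k-F_{k-1})$. Each sum in (\ref{eq:lindley}) is therefore at most
\[
\Sigma=\sum_{k=j}^{n-1}F_k+\lambda(F_{n-1}-F_{j-1}).
\]
Recall that $F_k\le0$ and $|F_k-F_{k-1}|\le\eps$. If $n-j\le\tau$, then $\Sigma\le\lambda\tau\eps\le\tau^2\eps$. Otherwise, discarding nonpositive terms and using $\lambda\le\tau$ gives $\Sigma\le\sum_{k=j}^{j+\tau-1}(F_k-F_{j-1})\le\tau^2\eps$. Hence $\|\zeta_n\|\le\tau^2\eps$. Finally, summing $w_k-p_k=w_k-p^\circ_k+\zeta_{k+1}-\zeta_k$ gives
\[
\psi_{n+1}=(\tau-\lambda)w_{n-\tau}+\sum_{i=0}^{\tau-1}(w_{n-i}-w_{n-\tau})+\zeta_{n+1},
\]
and the middle term has norm at most $\tau^2\eps$.
\end{proof}

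\subsection{Polytopic disturbance sets}

For a polytope, the extrapolation can be kept inside $W$ by first moving points that are close to a facet onto that facet.

\begin{proposition}\label{prop:poly}
Let $W$ be a polytope and let $\eps$ be small enough. There is a map $g:W\to W$ such that, for all admissible disturbances,
\[
p_n=w_{n-\tau}+\tau\big(g(w_{n-\tau})-g(w_{n-\tau-1})\big)
\]
lies in $W$ and gives $\|\psi_n\|\lesssim\eps$.
\end{proposition}
\begin{proof}
Write $W=\{w:\nu_i^\top w\le1\text{ for all }i\}$, with one inequality per facet. Fix a triangulation of $W$ with vertices $b_1,\dots,b_k$, and let $t_j(w)$ be its barycentric coordinates. These are continuous and piecewise affine, hence Lipschitz. For $0<\delta\le1/(2k)$, define
\[
g(w)=\frac{\sum_j(t_j(w)-\delta)_+\,b_j}{\sum_j(t_j(w)-\delta)_+}\in W.
\]
The denominator is at least $1-k\delta\ge1/2$. So there is a constant $c_1$, independent of $\delta$, such that $g$ is $c_1$-Lipschitz and $\|g(w)-w\|\le c_1\delta$.

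Let $c_2$ be the least nonzero value of $1-\nu_i^\top b_j$. If $1-\nu_i^\top w\le c_2\delta$, then $t_j(w)\le\delta$ for every $b_j$ off facet $i$, and therefore $\nu_i^\top g(w)=1$. Choose $\delta=(1+\tau c_1)\eps\max_i\|\nu_i\|/c_2$, and write $a=w_{n-\tau}$, $a'=w_{n-\tau-1}$. If $1-\nu_i^\top a'\le c_2\delta$, then $\nu_i^\top g(a')=1\ge\nu_i^\top g(a)$, so $\nu_i^\top p_n\le\nu_i^\top a\le1$. Otherwise $\nu_i^\top p_n\le\nu_i^\top a'+\|\nu_i\|(1+\tau c_1)\eps\le1$. Thus $p_n\in W$. The bound follows from
\[
\psi_{n+1}=\sum_{i=0}^{\tau-1}\big(w_{n-i}-g(w_{n-\tau})\big)+\tau g(0).
\]
\end{proof}

\subsection{Implementation with a Luenberger observer}

Recovering $w_{n-\tau}$ exactly amounts to inverting the plant, and the inverse may be unstable. For $W$ of class $C_+^2$, the inversion can be avoided at the cost of a larger constant in the margin. We use the observer and control law of \cite{source} with zero command:
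\begin{equation}\label{eq:observer}
\begin{aligned}
\hat x_{n+1}&=A\hat x_n+B(u_n^\circ+\hat w_n)+L_x(y_n^\circ-C\hat x_n),\\
\hat w_{n+1}&=\hat w_n+L_w(y_n^\circ-C\hat x_n),\qquad u_n^\circ=K\hat x_n-\hat w_n .
\end{aligned}
\end{equation}
Set $p_n^\circ=-u_n^\circ$ in (\ref{eq:carry}). Generate $z_n$ and $\chi_n$ by Proposition~\ref{prop:slow}, with $\zeta$ in place of $\psi$ and with $\tau=1$ in the filter. Apply (\ref{eq:control}) and feed the observer with $y_n^\circ=y_n-C\chi_n$. This arrangement is the model recovery anti-windup structure of \cite{teel1997}.

\begin{proposition}\label{prop:observer}
Let Assumption~\ref{as:int} hold (Assumption~\ref{as:deg} is not needed), and let $W$ be of class $C^2_+$. Suppose that the plant and observer start at zero, and that
\[
A+BK\quad\text{and}\quad\bar A=\begin{bmatrix}A-L_xC&B\\-L_wC&I\end{bmatrix}
\]
are Schur. There is $\gamma>0$, depending only on the plant and the gains, such that if $\eta\ge2\gamma(1+2\gamma)\kappa\eps^2$, the scheme with $\eta_1=\eta_2=\eta/2$ and $\bar\psi=2\gamma\eps$ gives $u_n\in U$ and $\|x_n\|\lesssim\eps(1+\eps/\eta)^{m-1}$.
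\end{proposition}
\begin{proof}
Since $u_n-u^\circ_n=\zeta_{n+1}-\zeta_n+z_n$, the state $x^\circ=x-\chi$ satisfies (\ref{eq:plant}) with input $u^\circ$ and output $y^\circ$. The error $e=(x^\circ-\hat x,\,w-\hat w)$ and the estimate obey
\[
e_{n+1}=\bar Ae_n+(0,\,w_{n+1}-w_n),\qquad\hat x_{n+1}=(A+BK)\hat x_n+L_xC(x_n^\circ-\hat x_n).
\]
Hence $\|x_n^\circ\|\lesssim\eps$, and $\xi_n=\Lambda x_n^\circ$ satisfies $\|\xi_n\|\le\gamma\eps$ for some $\gamma$. By (\ref{eq:Lambda}),
\begin{equation}\label{eq:pcirc}
p_k^\circ=w_k-(\xi_{k+1}-\xi_k),
\end{equation}
so $F(p_k^\circ)\le-\nabla F(w_k)^\top(\xi_{k+1}-\xi_k)+2\kappa\gamma^2\eps^2$. Summation by parts, with $\|\nabla F(w_k)\|\le1$ and $\|\nabla F(w_k)-\nabla F(w_{k-1})\|\le\kappa\eps$, gives
\[
\sum_{k=j}^{n-1}F(p_k^\circ)\le2\gamma\eps+(n-j)\gamma(1+2\gamma)\kappa\eps^2 .
\]
Thus $\|\zeta_n\|\le2\gamma\eps$ by (\ref{eq:lindley}), and Proposition~\ref{prop:slow} bounds $z_n$ and $\chi_n$.
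\end{proof}

\section{Lower Bounds}\label{sec:lower}

We test an arbitrary controller against a random admissible disturbance. A \emph{test chain} is a stationary Markov chain $\theta_n$ on a finite set $\Theta$, together with a map $\omega:\Theta\to W$ that changes by at most $\eps$ along each possible transition. For a function $\ell$ on $\Theta$, let $P\ell(\theta)=\E[\ell(\theta_{n+1})\mid\theta_n=\theta]$. Expectations of functions on $\Theta$ are taken in the stationary distribution.

\begin{proposition}\label{prop:dual}
Suppose that, from some initial state, a controller keeps $x_n$ in a compact convex set $X$ for all $n$ and all admissible disturbances. Then, for every test chain and every $\ell:\Theta\to\mathbb R^{n_x}$,
\begin{equation}\label{eq:dual}
\E\,h_X(\ell-A^\top P\ell)\ \ge\ \E\big[\ell^\top B\omega-h(B^\top P^\tau\ell)-\eta\|B^\top P^\tau\ell\|\big].
\end{equation}
\end{proposition}
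\begin{proof}
Fix an integer $n_0\ge R/\eps$. Let $w_n=(n/n_0)\,\omega(\theta_{n_0})$ for $0\le n\le n_0$, and $w_n=\omega(\theta_n)$ afterwards. This disturbance is admissible. For $n\ge n_0+\tau$, the state $x_n$ is determined by the chain up to time $n-1$, and $u_n$ by the chain up to time $n-\tau$. Put $a_n=\E[\ell(\theta_{n-1})^\top x_n]$. The Markov property gives
\begin{align*}
a_{n+1}-a_n={}&-\E\big[(\ell-A^\top P\ell)(\theta_{n-1})^\top x_n\big]\\
&+\E\big[(P^\tau\ell)(\theta_{n-\tau})^\top Bu_n\big]+\E[\ell^\top B\omega].
\end{align*}
Since $x_n\in X$ and $-u_n\in W\oplus\eta\Ball$, this increment is at least the right side of (\ref{eq:dual}) minus the left side. That difference does not depend on $n$, and $a_n$ is bounded, so the difference cannot be positive.
\end{proof}

Slow eigenfunctions of $P$ are amplified by the integrator chains. To use this, let $S=(A-I)^\top$ and
\[
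\mathcal D=\{d\in\mathbb R^{n_u}:\ \Lambda^\top d\in\operatorname{range}S^{m-1}\}.
\]
Since $\operatorname{range}\Lambda^\top=\ker S$, the subspace $\mathcal D$ is nonzero. It equals $\mathbb R^{n_u}$ if all Jordan blocks at $1$ have size $m$.

Given a nonzero $d\in\mathcal D$, choose $l$ with $S^{m-1}l=\Lambda^\top d$, so that $S^ml=0$. For $\frac12\le\mu<1$, define
\[
l_\mu=\sum_{j=0}^{m-1}\Big(\frac{1-\mu}\mu\Big)^jS^{m-1-j}l,\qquad d_\mu=B^\top l_\mu .
\]
Then $(I-\mu A^\top)l_\mu=\mu^{1-m}(1-\mu)^ml$, and $d_\mu\to d$ as $\mu\to1$. Let $\varphi$ be a scalar function with $P\varphi=\mu\varphi$, and let $\nu\in\mathbb R^{n_u}$. Applying Proposition~\ref{prop:dual} to $\ell=\Lambda^\top\nu+\varphi\,l_\mu$ and to balls $X$ of radius larger than $M(\eps,\eta)$, we obtain
\begin{equation}\label{eq:eig}
2^{m-1}\|l\|\,(1-\mu)^m\max|\varphi|\;M(\eps,\eta)\ \ge\ G,
\end{equation}
where
\[
G=\E\big[(\nu+\varphi d_\mu)^\top\omega-h(\nu+\mu^\tau\varphi d_\mu)-\eta\|\nu+\mu^\tau\varphi d_\mu\|\big].
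\]

\subsection{Motion toward the boundary}

\begin{proposition}\label{prop:flat}
For every $W$, $\eps\le R_0$ and $\eta\ge0$, $M(\eps,\eta)\gtrsim\eps(1+\eps/\eta)^{m-1}$.
\end{proposition}
\begin{proof}
Two opposite values of $w_1$ of norm $\eps$ give the same $u_0$ and $u_1$. By (\ref{eq:Lambda}), the resulting values of $\Lambda x_2$ are $2\eps$ apart. Hence $M\ge\eps/\|\Lambda\|$, which proves the claim when $\eta/\eps$ is bounded below.

For small $\eta/\eps>0$, fix a nonzero $d\in\mathcal D$ and set $1-\mu=4R\eta/(R_0\eps)$. Let $\varphi=\pm1$ be the symmetric two-state chain that switches with probability $(1-\mu)/2$. Let $w^*$ maximize $d_\mu^\top w$ over $W$. Take $\omega(1)=w^*$, $\omega(-1)=(1-\eps/R)w^*$ and $\nu=\mu^\tau d_\mu$. Then
\[
G=\frac{(1-\mu^\tau)\eps}{2R}h(d_\mu)-\eta\mu^\tau\|d_\mu\|\ge\Big(\frac{(1-\mu)\eps R_0}{2R}-\eta\Big)\|d_\mu\|=\eta\|d_\mu\| .
\]
Now (\ref{eq:eig}) gives $M\gtrsim\eta(\eps/\eta)^m$. The case $\eta=0$ follows by monotonicity.
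\end{proof}

\subsection{Motion along the boundary}

For $W$ of class $C^2_+$, define
\begin{equation}\label{eq:kminus}
\kappa_-=\sup\Big\{\frac{d^\top H(\nu)d}{\|H(\nu)d\|^2}:\ \|\nu\|=1,\ d\in\mathcal D,\ d\notin\mathbb R\nu\Big\}.
\end{equation}
Each quotient is a weighted mean of the principal curvatures at $\nabla h(\nu)$, so $0<\kappa_-\le\kappa$. Equality holds if $\mathcal D=\mathbb R^{n_u}$ or if $W$ is a ball. It also holds if $n_u=2$, because the quotient is then the curvature itself and at most two normals are excluded.

\begin{proposition}\label{prop:curved}
Let $W$ be of class $C^2_+$ and fix $\sigma\in(0,1)$. If $\eps$ is small enough and
\begin{equation}\label{eq:below}
0\le\eta\le(1-\sigma)\tfrac12\tau(\tau+1)\kappa_-\eps^2,
\end{equation}
then $M(\eps,\eta)\gtrsim\eta^{1-m}$.
\end{proposition}
\begin{proof}
It suffices to treat equality in the upper bound of (\ref{eq:below}). A smaller $\eta>0$ reduces to this case by decreasing $\eps$, and $\eta=0$ then follows by monotonicity. Let $\delta\in(0,\frac12)$ be a constant to be chosen at the end.

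\emph{Step 1: a persistent random walk.} For a large integer $N$, let
\[
\Theta=\{(t,s)\in\mathbb Z\times\{-1,1\}:\ -N<st\le N\},\qquad\varphi_0=t+\tau s,
\]
\[
\beta=\frac{(\tau+1)^2}{\delta(N+\tau)^2},\qquad\mu=1-\beta .
\]
Here $t$ is a position and $s$ is the direction of the last move. Write $b=\beta s\varphi_0$. Since $|\varphi_0|\le N+\tau$, we have $b\to0$ uniformly as $N\to\infty$. The transitions are as follows.
\begin{itemize}
\item If $st<N$, the chain reverses to $(t-s,-s)$ with probability $(1+b)/(2\tau+2)$, and otherwise continues to $(t+s,s)$.
\item If $st=N$, it reverses to $(t-s,-s)$ with probability $b/(2\tau+1)$, and otherwise stays where it is.
\end{itemize}
All moves remain in $\Theta$. Continuing changes $\varphi_0$ by $s$, and reversing changes it by $-(2\tau+1)s$. In both cases the mean change is $-bs=-\beta\varphi_0$, so $P\varphi_0=\mu\varphi_0$.

The conditional variance of the next value of $\varphi_0$ is at most $(\tau+1)^2$ at every state. It equals $(1+b)(2\tau+1-b)$ when $st<N$. Fix a stationary distribution, and let $V$ be the mean of this conditional variance. Then
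\[
(\tau+1)^2\ge V=(1-\mu^2)\E\varphi_0^2\ge\beta(N+\tau)^2\Pr(st=N).
\]
Hence $\Pr(st=N)\le\delta$, and so $V\ge(1-\delta)(2\tau+1)-o(1)$ as $N\to\infty$. The $\tau$-step prediction error therefore satisfies
\begin{equation}\label{eq:var}
\E\big(\varphi_0(\theta_\tau)-\mu^\tau\varphi_0(\theta_0)\big)^2=\frac{1-\mu^{2\tau}}{1-\mu^2}V\ge(1-\delta)\tau(2\tau+1)-o(1).
\end{equation}

\emph{Step 2: placing the walk on the boundary of $W$.} Choose $\nu$ and $d$ in (\ref{eq:kminus}) with quotient at least $(1-\delta)\kappa_-$, and scale $d$ so that $\|H(\nu)d\|=1$. Let $f(\rho)=h(\nu+\rho d_\mu)$. By continuity there is $a>0$ such that, for $|\rho|\le a$ and all $\mu$ close to $1$,
\begin{gather*}
0<\|\nu+\rho d_\mu\|\le1+\delta,\qquad\|H(\nu+\rho d_\mu)d_\mu\|\le1+\delta,\\
|f''(\rho)-\kappa_-|\le2\delta\kappa_- .
\end{gather*}
Set
\[
\alpha=\frac\eps{1+\delta},\quad N=\lfloor a/\alpha\rfloor-\tau,\quad\varphi=\alpha\varphi_0,\quad\omega(t,s)=\nabla h(\nu+\alpha td_\mu).
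\]
Then $|\varphi|\le a$, $|\alpha t|\le a$ and $1-\mu\asymp\eps^2$. For small $\eps$, the map $\omega$ changes by at most $\alpha(1+\delta)=\eps$ per step, so we have a test chain.

\emph{Step 3: estimating $G$.} Euler's identity for $h$ and Taylor's formula give
\[
(\nu+\varphi d_\mu)^\top\omega=f(\alpha t)+f'(\alpha t)(\varphi-\alpha t)\ge f(\varphi)-\tfrac12(1+2\delta)\kappa_-\tau^2\alpha^2 .
\]
Next, expand $f(\varphi(\theta_\tau))$ about the conditional mean $\mu^\tau\varphi(\theta_0)$ of its argument. The linear term has zero expectation, so stationarity and (\ref{eq:var}) give
\[
\E f(\varphi)-\E f(\mu^\tau\varphi)\ge\tfrac12(1-2\delta)\kappa_-\alpha^2\big[(1-\delta)\tau(2\tau+1)-o(1)\big].
\]
Combining the two estimates,
\[
G\ge\frac{\kappa_-\eps^2}{2(1+\delta)^2}\big[(1-2\delta)(1-\delta)\tau(2\tau+1)-(1+2\delta)\tau^2-o(1)\big]-(1+\delta)\eta .
\]
Note that $\tau(2\tau+1)-\tau^2=\tau(\tau+1)$. Choosing first $\delta$ and then $\eps$ small, we obtain $G\ge\frac14\sigma\tau(\tau+1)\kappa_-\eps^2$. By (\ref{eq:eig}), $M\gtrsim\eps^{2-2m}\asymp\eta^{1-m}$.
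\end{proof}

\begin{remark}
The persistence of the walk is what produces the sharp constant. Its reversal probability, approximately $1/(2\tau+2)$, makes the extrapolated position $t+\tau s$ nearly a martingale. This is the same extrapolation as in Proposition~\ref{prop:smooth} with $\lambda=\tau$.
\end{remark}

\section{The Curvature Threshold}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:int} and \ref{as:deg} hold, and fix $W$ and $\sigma\in(0,1)$. The following statements hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] If $W$ is of class $C^2_+$ and $\eta\ge(1+\sigma)\frac12\tau(\tau+1)\kappa\eps^2$, then
\[
M(\eps,\eta)\asymp\eps(1+\eps/\eta)^{m-1}.
\]
\item[(b)] If $W$ is of class $C^2_+$ and $0\le\eta\le(1-\sigma)\frac12\tau(\tau+1)\kappa_-\eps^2$, then
\[
M(\eps,\eta)\asymp M(\infty,\eta)\asymp\eta^{1-m}.
\]
Here $\kappa_-=\kappa$ if all Jordan blocks at $1$ have the same size, or $n_u=2$, or $W$ is a ball.
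\item[(c)] If $W$ is a polytope, then $M(\eps,\eta)\asymp\eps(1+\eps/\eta)^{m-1}$ for every $\eta\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds in (a) and (c) are Proposition~\ref{prop:flat}. For the upper bound in (a), use Proposition~\ref{prop:smooth} with $\lambda=\tau$, and Proposition~\ref{prop:slow} with $\bar\psi=2\tau^2\eps$ and $\eta_2=\eta-\eta_1\ge\sigma\eta/(1+\sigma)$. For the upper bound in (c), use Propositions~\ref{prop:poly} and \ref{prop:slow} with $\eta_1=0$ and $\eta_2=\eta$. Part (b) follows from Proposition~\ref{prop:curved}, inequality (\ref{eq:norate}), and the discussion after (\ref{eq:kminus}).
\end{proof}

\section{Reference Governor}

The controllers of Section~\ref{sec:upper} can be combined with command tracking through the usual splitting into a nominal trajectory and a tube \cite{mayne2006}. Let the state constraint set $X$ be compact and convex. Reserve a part $\eta_v\in(0,\eta)$ of the margin for tracking. Take a controller that guarantees the state bound $\bar M$ from rest with margin $\eta-\eta_v$. With $A+BK$ Schur, a feedforward gain $\Gamma$ and a known initial state $x_0$, run the model
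\[
\bar x_{n+1}=A\bar x_n+B\bar u_n,\qquad\bar u_n=K\bar x_n+\Gamma v_n,\qquad\bar x_0=x_0 .
\]
Feed the chosen controller with $y_n-C\bar x_n$, and add its output to $\bar u_n$ to form $u_n$.

Let $x_v$ be the equilibrium of the model under the constant command $v$. Let $O_\infty$ be the closed set of pairs $(v,\bar x)$ from which the model, with $v$ held constant, keeps $(\bar x_n,\bar u_n)$ in
\[
\bar Y=(X\ominus\bar M\Ball)\times\eta_v\Ball .
\]
Given a desired reference $r_n$, the scalar governor \cite{gilbert1995} selects $v_n$, $n\ge1$, as the point of the segment $[v_{n-1},r_n]$ closest to $r_n$ for which $(v_n,\bar x_n)\in O_\infty$.

\begin{proposition}\label{prop:rg}
If $(v_0,x_0)\in O_\infty$, then $(x_n,u_n)\in X\times U$ for all $n$ and all admissible disturbances. If also $r_n\equiv r$ and $x_{v_0},x_r\in{\tt int}(X\ominus\bar M\Ball)$, then $v_n=r$ after finitely many steps.
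\end{proposition}
\begin{proof}
The set $O_\infty$ is invariant under a constant command, so $v_n=v_{n-1}$ is always feasible and $(\bar x_n,\bar u_n)\in\bar Y$. The difference $x-\bar x$ obeys (\ref{eq:plant}) from rest with input $u-\bar u$. Hence $\|x_n-\bar x_n\|\le\bar M$ and $u_n-\bar u_n\in(-W)\oplus(\eta-\eta_v)\Ball$, which proves the first claim.

The second claim follows by the standard argument of \cite{gilbert1995}. The commands move monotonically along $[v_0,r]$ to a limit $v$, and $\bar x_n\to x_v$. By (\ref{eq:Lambda}), the nominal input vanishes at any equilibrium. By convexity $(x_v,0)\in{\tt int}\,\bar Y$, and since $A+BK$ is Schur, $(v,x_v)\in{\tt int}\,O_\infty$. All steps up to some fixed length are therefore feasible for large $n$. The actual steps tend to zero, so $r$ is reached.
\end{proof}

In case (a) of Theorem~\ref{thm:main}, take $\eta_v=\sigma\eta/(2+2\sigma)$. Then $\eta-\eta_v\ge(1+\sigma/2)\eta_*$, and $\bar M\asymp M(\eps,\eta)$ can be achieved. For $m=1$, the governor thus works with a state tightening of order $\eps$ at any margin $\eta\ge(1+\sigma)\eta_*$. By Remark~\ref{rem:empty}, the governor of \cite{source} requires $\eta\ge\eps$.

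\section{Examples}

\subsection{Single integrator with no spare authority}

For the single integrator, the rate bound can be shown to gain nothing at all when $\eta=0$. Smoothness of $W$ is not needed.

\begin{proposition}\label{prop:strict}
Let $A=B=C=I$, $n_u\ge2$, $\eta=0$ and $\eps>0$, and let $W$ be strictly convex. The state can be kept in a compact convex set $X$ from some initial state, for all admissible disturbances, if and only if $X$ contains a translate of $W$.
\end{proposition}
\begin{proof}
If $\{x_0\}\oplus W\subseteq X$, the control $u_n=-w_{n-1}$ gives $x_n=x_0+w_{n-1}\in X$.

For the converse, take nonzero vectors $d_1,\dots,d_k$ with $\sum_id_i=0$, and choose $\nu$ outside the lines $\mathbb Rd_i$. Let $\Theta$ be a tree with a center and $k$ legs of $N$ vertices each. Put $\ell=\nu$ at the center, and $\ell=\nu+j\alpha d_i$ at vertex $j$ of leg $i$. The chain crosses each incident edge with probability $1/k$, and otherwise stays. The uniform distribution is stationary. Moreover, $P\ell=\ell$ except at the leaves, where $\ell-P\ell=\alpha d_i/k$.

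By strict convexity, $\nabla h$ exists and is continuous away from the origin. The map $t\mapsto\nabla h(\nu+td_i)$ tends to $\nabla h(d_i)$ as $t\to\infty$, so it is uniformly continuous on $[0,\infty)$. Hence $\omega=\nabla h(\ell)$ defines a test chain for some $\alpha>0$ independent of $N$. Let $\ell_i$ be the value of $\ell$ at leaf $i$. Inequality (\ref{eq:dual}) and convexity of $h$ give
\[
\sum_ih_X(d_i)\ge\frac k\alpha\sum_i\big[h(\ell_i)-h(\ell_i-\tfrac\alpha kd_i)\big]\ge\sum_id_i^\top\nabla h(\ell_i-\tfrac\alpha kd_i).
\]
Letting $N\to\infty$, we obtain $\sum_ih_X(d_i)\ge\sum_ih(d_i)$. By Farkas' lemma, every finite subfamily of the inequalities $d^\top c\le h_X(d)-h(d)$, $d\in\mathbb R^{n_u}$, therefore has a solution $c$. By compactness the whole family has one, and $\{c\}\oplus W\subseteq X$.
\end{proof}

\subsection{The transition for a ball}

When $W$ is a ball, the limiting value of $M$ can be computed throughout the range $0\le\eta\le\eta_*$.

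\begin{proposition}\label{prop:ball}
Let $A=B=C=I$, $n_u\ge2$ and $W=\Ball$. For $0\le\lambda\le1$,
\[
\lim_{\eps\to0}M\big(\eps,\tfrac12\lambda(\lambda+1)\eps^2\big)=1-\lambda .
\]
\end{proposition}
\begin{proof}
Here $x_n=\psi_n$, so Proposition~\ref{prop:smooth} gives $M\le1-\lambda+2\eps$.

For the lower bound, identify a plane through the origin with $\mathbb C$, and let $\alpha=2\pi/\lceil2\pi/\eps\rceil$. The states are pairs $(t,s)$, where $t$ is a multiple of $\alpha$ modulo $2\pi$ and $s=\pm1$. The chain moves to $(t+\alpha s',s')$, where the sign $s'$ has conditional mean $s\tan(\lambda\alpha)/\tan((1+\lambda)\alpha)$. Put $\omega=e^{it}$ and $\ell=e^{i(t+\lambda\alpha s)}$. Direct calculation gives $P\ell=\mu\ell$ with $\mu=\cos((1+\lambda)\alpha)/\cos(\lambda\alpha)$. Thus (\ref{eq:dual}) yields
\[
(1-\mu)M\ge\cos(\lambda\alpha)-\mu(1+\eta).
\]
As $\eps\to0$, we have $1-\mu=\frac12(1+2\lambda)\eps^2+o(\eps^2)$, and the right side equals $\frac12(1+2\lambda)(1-\lambda)\eps^2+o(\eps^2)$.
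\end{proof}

For instance, take the unit disc and $\eps=10^{-2}$. With $\eta=0$, the best possible bound on $\|x_n\|$ is $1$, by Proposition~\ref{prop:strict}. With $\eta=10^{-4}$, Proposition~\ref{prop:smooth} guarantees $\|x_n\|\le0.02$. The safe sets of \cite{source} remain empty until the margin is at least one hundred times larger.

\subsection{Short period aircraft dynamics}

The short period model in \cite[Section 8.2]{source} has one input, one integrator (the pitch angle) and two stable modes. It satisfies Assumption~\ref{as:int} with $m=1$, and its disturbance set is $W=[-0.45,0.45]$ rad. Suppose that the elevator command is limited to this same interval, so that $\eta=0$. Use the scheme built on (\ref{eq:observer}), starting from rest, with $\eta_1=\eta_2=0$. From (\ref{eq:carry}) and (\ref{eq:pcirc}),
\[
(\pm\zeta_{n+1})_+\le\big((\pm\zeta_n)_+\mp(\xi_{n+1}-\xi_n)\big)_+ .
\]
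Iterating gives $|\zeta_n|\le2\gamma\eps$, and hence $\|x_n\|\lesssim\eps$. The original gains therefore hold the trim condition to order $\eps$ with no spare elevator authority, once the clipped part of the command is carried forward.

\section{Conclusion}

For integrating plants satisfying Assumptions~\ref{as:int} and \ref{as:deg}, the value of a disturbance rate bound under tight control constraints depends on the geometry of the disturbance set. Smooth, positively curved sets require a margin of order $\eps^2$, and polytopes have no such threshold. The threshold is $\frac12\tau(\tau+1)\kappa\eps^2$ to leading order when the integrator chains have equal length, when there are two inputs, or when $W$ is a ball. With unequal chains and three or more inputs, the curvature constant is located only between $\kappa_-$ and $\kappa$. The upper bounds assume exact measurements and a known initial state. Sensor noise, unmatched disturbances, and plants with other marginal or unstable modes are not treated here.

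\end{document}
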